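# Exact asymptotic minimax risk in the classical-rate regime of deconvolution from regular Fourier-oscillating error densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study density deconvolution when the Fourier transform of the error density decays polynomially and has periodic zeros of order $\mu$. Suppose that $\mu$ is an integer, that the error density obeys a tail bound, and that the derivatives of its Fourier transform obey the same decay bound as the transform. We then determine the minimax mean integrated squared error, up to a factor $1+o(1)$, on nondegenerate Sobolev classes with a bounded moment of order $p\ge 2\mu-1$. This is exactly the range of $p$ in which the classical deconvolution rate is attainable. For uniform errors the constant involves Gini's mean difference. One estimator attains the exact risk on all these classes. For every Fourier-oscillating error density, it also attains the rates of Meister (2008) on his larger classes, without knowledge of the smoothness degree and with only an upper bound on the decay degree.

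**Keywords:** adaptive estimation; control variates; density deconvolution; Pinsker constant; uniform errors.

**MSC:** 62G07; 62G20; 62C20.

## 1. Introduction

In density deconvolution one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. Here $X$ and $\varepsilon$ are independent, the density $g$ of $\varepsilon$ is known, and the density $f$ of $X$ is to be estimated. Write $h=f*g$ and $g^{ft}(t)=\int e^{itx}g(x)\,dx$. Standard estimators divide the empirical characteristic function $\hat\psi_h$ by $g^{ft}$, which fails for errors as simple as uniform ones.

As in Meister (2008), $g$ is called Fourier-oscillating (FO) if $g^{ft}$ has no zero on some interval $[-T,T]$ and
$$C_1|\sin(\pi t/\lambda)|^\mu|t|^{-\nu}\le |g^{ft}(t)|\le C_2|\sin(\pi t/\lambda)|^\mu|t|^{-\nu},\qquad |t|\ge T,\tag{1}$$
where $\nu\ge\mu\ge1$ and $\lambda,C_1,C_2,T>0$. Hall & Meister (2007) showed that such zeros can slow down estimation. Meister (2008) assumes that $f$ has Sobolev smoothness $\beta$ and that $f^{ft}$ has $m+1$ bounded derivatives near the zeros, as it does if $f$ has $m+1$ moments. His main theorem bounds the mean integrated squared error (MISE) by a multiple of
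$$n^{-2\beta\alpha/(2\beta+1+2\nu\alpha)},\qquad \alpha=\frac{2m+3}{2m+2+2\mu}<1,\tag{2}$$
and he gives a matching lower bound under further conditions. His estimator depends on $\beta$ and $m$.

Restrictions on the tails of $f$ itself can restore the faster classical rate of Fan (1991, 1993),
$$\delta_n=n^{-2\beta/(2\beta+2\nu+1)}.\tag{3}$$
Feuerverger et al. (2008) show this for uniform errors and two moments, and Delaigle & Meister (2011) for densities with a finite left endpoint. The closest result is that of Belomestny & Goldenshluger (2021). For errors whose Laplace transform factorizes suitably in a strip, they obtain (3) when $f$ has sufficiently many moments. They also show that a moment condition is necessary in specific cases, and the threshold $2\mu-1$ below goes back to their work. Goldenshluger & Kim (2021) treat the pointwise risk. For uniform errors, van Es (2011) combines two inversion formulas so as to minimize the variance and expands the MISE at a fixed density; see also Groeneboom & Jongbloed (2003).

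The minimax statements in these papers concern rates. Exact constants are known in many models without zeros; see Pinsker (1980), Efromovich & Pinsker (1982), Golubev (1992) and Cavalier & Tsybakov (2002). We are not aware of such a result for FO errors.

In this paper we find the minimax MISE up to a factor $1+o(1)$ on nondegenerate Sobolev classes with a bounded moment of any order $p\ge2\mu-1$, including the boundary value. For this, $g$ must satisfy the regularity conditions (G1) and (G2) of Section 2, where we also explain how the zeros of $g^{ft}$ supply control variates. Section 3 contains the upper and lower bounds. The estimator given there uses no parameter of the class. For every FO error density it also attains (2), simultaneously for all $\beta$ and all $m$ up to a preassigned bound. Section 4 makes the constant explicit, and Section 5 contains the proofs. We do not determine exact constants for $p<2\mu-1$ or on Meister's larger classes.

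## 2. Methodology

Throughout, $g$ is FO and $n$ is large. The letter $C$ denotes positive constants, and $\asymp$ means equality up to such constants. The zeros of $g^{ft}$ are $t_j=j\lambda$, $|j|\ge j_0$, where $j_0$ is the least integer exceeding $T/\lambda$. Put
$$\varrho=2\pi/\lambda,\quad I=[-\lambda/2,\lambda/2),\quad q=2\mu-1,\quad d=2\nu+1,\quad H_n=n^{1/(2\beta+d)},\quad \ell=\lceil\ln n\rceil .$$
Thus $\delta_n=H_n^{-2\beta}=H_n^d/n$. For $j\ge j_0$ we write the points of the cell $t_j+I$ as $t=t_j+s$, ignoring $s=0$. By (1),
$$\Lambda_j(s):=|s|^\mu/g^{ft}(t_j+s)\quad\text{satisfies}\quad|\Lambda_j(s)|\asymp j^\nu .\tag{4}$$

We call $g$ *regular* if it satisfies the following two conditions.

**(G1)** $\mu$ is an integer and $g(x)\le C(1+|x|)^{-2\mu-1}$.

**(G2)** $g^{ft}$ is infinitely differentiable, and each derivative is $O(|t|^{-\nu})$ as $|t|\to\infty$.

Examples are the $\mu$-fold self-convolutions of a uniform density and their convolutions with Laplace or gamma densities. Condition (G2) is needed only for lower bounds.

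Assume (G1) for the rest of this section. The derivatives of $g^{ft}$ of order less than $\mu$ vanish at each zero, so
$$E\big[(x+\varepsilon)^l e^{it_j(x+\varepsilon)}\big]=0,\qquad x\in\mathbb R,\quad 0\le l<\mu,\quad |j|\ge j_0 .\tag{5}$$
Multiples of $Y^le^{it_jY}$ can therefore be subtracted from $e^{itY}$ without changing its mean. Let $\mathcal N$ be the complex linear span of the functions $y^le^{ik\lambda y}$, $k\in\mathbb Z$, $0\le l<\mu$. For $f$ with a finite $q$th moment define
$$\sigma_f^2(t)=\inf_{u\in\mathcal N}E\big|e^{itY}-u(Y)\big|^2 .\tag{6}$$
This function is even, $\lambda$-periodic and at most $1$. It will take the place of the variance of $e^{itY}$ in Pinsker's formula.

To see that $\sigma_f^2$ compensates for the zeros, let
$$r_s(y)=|s|^{-\mu}\Big(e^{isy}-\sum_{l<\mu}\frac{(isy)^l}{l!}\Big).$$
Since $|r_s(y)|\le C\min(|y|^\mu,|y|^{\mu-1}/|s|)$,
$$\int_I|r_s(y)|^2ds\le C|y|^q .\tag{7}$$
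Put $v_f(s)=|s|^{-2\mu}\sigma_f^2(s)=\inf_{u\in\mathcal N}E|r_s(Y)-u(Y)|^2$ and $\bar v_f=\int_Iv_f$. Then $\bar v_f\le CE|Y|^q$ and
$$\int_{t_j+I}\frac{\sigma_f^2(t)}{|g^{ft}(t)|^2}\,dt=\int_I|\Lambda_j(s)|^2v_f(s)\,ds\asymp j^{2\nu}\bar v_f .\tag{8}$$

The best $u$ depends on $f$, so we learn it from a pilot sample consisting of the first $n_0=\lceil\sqrt n\,\rceil$ observations. Let $b(y)$ be the vector of the functions $y^le^{ik\lambda y}$ with $|k|\le\ell$ and $0\le l<\mu$. Let $\mathcal C_\ell$ be the closed ball of radius $\ell$ in $L_2(I;\mathbb C^{\mu(2\ell+1)})$. Define $\hat c$ as the minimizer of least norm, over $c\in\mathcal C_\ell$, of the pilot average of $\int_I|r_s(Y)-c(s)^\top b(Y)|^2ds$.

**Lemma 1.** *Assume (G1), and let $Y$ be independent of the pilot sample. For every $M'>0$, uniformly over the densities with $\int|x|^qf(x)\,dx\le M'$,*
$$\int_I\Big\{E\big|r_s(Y)-\hat c(s)^\top b(Y)\big|^2-v_f(s)\Big\}\,ds\longrightarrow0 .$$

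The integrand is nonnegative by the definition of $v_f$.

## 3. Density deconvolution

For $1\le k\le n$, let $B_k$ be the union of the cells $t_j+I$ with $(k-1)^2\le j-j_0<k^2$. Let $\theta_k\in L_2(B_k)$ be the restriction of $f^{ft}$. Estimators of $\theta_1,\dots,\theta_n$ yield a density estimator as follows. Use $\hat\psi_h/g^{ft}$ on $B_0=[0,(j_0-\frac12)\lambda)$ and zero beyond $B_n$, and extend to $t<0$ by Hermitian symmetry. Then invert the Fourier transform and project onto the ball of radius $n$ in $L_2(\mathbb R)$. We construct two such estimators and let the data choose between them.

The first one requires (G1). For $t=t_j+s\in B_k$ put
$$\phi_t(y)=\Lambda_j(s)e^{it_jy}\big\{r_s(y)-1_{\{k>\ell\}}\hat c(s)^\top b(y)\big\}.\tag{9}$$
Given the pilot sample, (5) shows that $E\phi_t(x+\varepsilon)=e^{itx}$ for every $x$. Let $R=(n/\ell^2)^{1/q}$, and let $\Phi_k(y)\in L_2(B_k)$ be the function $t\mapsto\phi_t(y)1_{\{|y|\le R\}}$. Let $Z_k$ be the average of $\Phi_k$ over the remaining $n_1=n-n_0$ observations.

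From these observations form $2\ell^2+1$ disjoint groups of size $n_2=\lfloor n_1/(2\ell^2+1)\rfloor$. In each group, let $U$ be the average of $\operatorname{Re}\langle\Phi_k(Y),\Phi_k(Y')\rangle$ over all pairs of distinct observations. Let $\mathrm{med}_k$ be the median of $\sqrt{U_+}$ over the groups, and set
$$\Delta_k^2=\frac{\ell^8k^{4\nu+1/2}}n,\qquad \hat z_k=(\mathrm{med}_k-\Delta_k)_+,\qquad \hat\theta_k=\min\Big(1,\frac{\hat z_k^2}{\|Z_k\|^2}\Big)Z_k ,\tag{10}$$
with $\hat\theta_k=0$ if $Z_k=0$. Call the resulting density estimator $\hat f_1$. It combines the blockwise shrinkage of Efromovich & Pinsker (1984) with the median device of Nemirovsky & Yudin (1983).

The second estimator is a safeguard against heavy tails and uses Meister's polynomial extrapolation. Fix an integer $\bar m\ge0$. For $u\in L_2(I)$ and $0<a\le\lambda/4$, let $\Pi_au$ equal $u$ where $|s|\ge a$. Where $|s|<a$, let it equal the least squares polynomial of degree at most $\bar m$ fitted to $u$ on $[a,2a]$. By scaling, $\|\Pi_au\|\le c_0\|u1_{\{|s|\ge a\}}\|$, with $c_0$ depending only on $\bar m$. Applying $\Pi_a$ in each cell of $B_k$, put
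$$\check Z_a=\Pi_a(\hat\psi_h/g^{ft}),\qquad W_a=\int_{B_k\cap\{|s|\ge a\}}|g^{ft}|^{-2},\qquad \xi_a=c_0\big(3+\ell^2k^{-1/2}\big)\sqrt{W_a/n}$$
for $a=2^{-2}\lambda,\dots,2^{-n}\lambda$. Add the value $a=\infty$, with $\Pi_\infty=0$, $\check Z_\infty=0$ and $\xi_\infty=0$. Following Goldenshluger & Lepski (2011), estimate $\theta_k$ by $\check Z_{\hat a}$, where $\hat a$ minimizes
$$\mathrm{crit}(a)=\max_{a'\le a}\big(\|\check Z_a-\check Z_{a'}\|-2\xi_{a'}\big)_++2\xi_a .$$
This gives $\hat f_2$. With $\hat M$ the sample average of $\min(|Y|,R)^q$, our estimator is
$$\hat f=\begin{cases}\hat f_1,&\text{if (G1) holds and }\hat M\le\ell,\\ \hat f_2,&\text{otherwise.}\end{cases}\tag{11}$$
It depends only on the data, $g$ and $\bar m$.

We turn to the classes of target densities. For $\beta>0$ let $S(f)=\int|f^{ft}(t)|^2(1+|t|^{2\beta})\,dt$. Meister's class $\mathcal M=\mathcal M_{\beta,L;m,C_3,\tau}$ consists of the densities with $S(f)\le L$ for which the derivatives of $f^{ft}$ up to order $m+1$ are bounded by $C_3$ on the intervals $(t_j-\tau,t_j+\tau)$, $|j|\ge j_0$. The moment class is
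$$\mathcal F=\mathcal F_{\beta,L;p,M}=\Big\{\text{densities }f:\ S(f)\le L,\ \int|x|^pf(x)\,dx\le M\Big\}.$$
We call it *nondegenerate* if some density satisfies both inequalities strictly. For $p\ge m+1$ it is contained in $\mathcal M$ with $C_3=\max(1,M)$.

Write $\mathrm{MISE}_n(\hat f,f)=E\|\hat f-f\|^2$ and $w(x)=(1-|x|^\beta)_+$. Define
$$\mathcal R_n(f,H)=\frac1{2\pi}\Big\{\frac{L-S(f)}{H^{2\beta}}+\frac1n\int w(t/H)^2\frac{\sigma_f^2(t)}{|g^{ft}(t)|^2}\,dt\Big\},\qquad \mathcal R_n(f)=\inf_{H>0}\mathcal R_n(f,H).\tag{12}$$

**Theorem 1.** *Let $g$ be FO, let $\hat f$ be given by (11), and let $\beta,L>0$.*

*(a) For all $m\in\{0,\dots,\bar m\}$, $C_3>0$ and $\tau\in(0,\lambda/2)$, with $\alpha$ as in (2),*
$$\sup_{f\in\mathcal M}\mathrm{MISE}_n(\hat f,f)=O\big(n^{-2\beta\alpha/(2\beta+1+2\nu\alpha)}\big).$$

*(b) If (G1) holds, $p\ge2\mu-1$ and $\mathcal F$ is nondegenerate, then*
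$$\sup_{f\in\mathcal F}\mathrm{MISE}_n(\hat f,f)\le(1+o(1))\sup_{f\in\mathcal F}\mathcal R_n(f)\asymp\delta_n .$$

Part (a) is an adaptive version of Theorem 1 of Meister (2008), with no logarithmic loss. For regular $g$, the next theorem shows that the constant in (b) cannot be lowered and that the range of $p$ cannot be enlarged. Let $\mathcal R_n^*=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathrm{MISE}_n(\tilde f,f)$, where the infimum is over all estimators.

**Theorem 2.** *Let $g$ be FO and satisfy (G1) and (G2). Let $\beta,p>0$, and let $\mathcal F$ be nondegenerate.*

*(a) If $p\ge2\mu-1$, then $\mathcal R_n^*=(1+o(1))\sup_{f\in\mathcal F}\mathcal R_n(f)$.*

*(b) If $p<2\mu-1$, then $\mathcal R_n^*/\delta_n\to\infty$.*

The supremum over $f$ reflects a trade-off. The overall shape of $f$ determines the noise level $\sigma_f^2$. It also uses up the part $S(f)$ of the Sobolev bound, so that only $L-S(f)$ is left for high frequencies.

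## 4. Explicit constants

Theorems 1 and 2 allow $|g^{ft}|$ to fluctuate between the two bounds in (1). When it does not, the normalized risk has a limit.

**Theorem 3.** *In the setting of Theorem 2(a), suppose that $|g^{ft}(t)|\,|t|^\nu|2\sin(\pi t/\lambda)|^{-\mu}\to A$ as $t\to\infty$, $t\notin\lambda\mathbb Z$. Put*
$$V(f)=\frac1{A^2\lambda}\int_I\frac{\sigma_f^2(s)}{|2\sin(\pi s/\lambda)|^{2\mu}}\,ds .$$
*Then, with $d=2\nu+1$,*
$$\lim_{n\to\infty}\frac{\mathcal R_n^*}{\delta_n}=\frac1{2\pi d}\,\sup_{f\in\mathcal F}\big[(2\beta+d)(L-S(f))\big]^{\frac d{2\beta+d}}\Big[\frac{2\beta V(f)}{\beta+d}\Big]^{\frac{2\beta}{2\beta+d}} .\tag{13}$$
*If $g$ is uniform on $[-\varrho/2,\varrho/2]$, then $V(f)=\frac\varrho2E|X-X'|$, where $X'$ is an independent copy of $X$.*

Gini's mean difference $E|X-X'|$ equals $2\int F(1-F)$, where $F$ is the distribution function of $X$. The same integral appears in the variance term of van Es (2011).

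As an example, take uniform errors on $[-1,1]$ and a nondegenerate class with $p=1$. Meister (2008) discusses this case, and (2) gives the bound $O(n^{-3\beta/(4\beta+5)})$. By Theorems 1–3, the minimax risk and the maximal risk of $\hat f$ are both asymptotic to
$$\frac{n^{-2\beta/(2\beta+3)}}{6\pi}\,\sup_{f\in\mathcal F}\big[(2\beta+3)(L-S(f))\big]^{\frac3{2\beta+3}}\Big[\frac{2\beta\,E|X-X'|}{\beta+3}\Big]^{\frac{2\beta}{2\beta+3}} .$$
This formula holds for every $p\ge1$.

## 5. Proofs

We first collect some facts that hold under (G1), for densities with a finite $q$th moment.

*Periodization.* By (G1) and the inequality $1+|x+y|\le(1+|x|)(1+|y|)$, for all $x$,
$$\sum_{y\in x+\varrho\mathbb Z}(1+|y|)^qg(y)\le C,\qquad \sum_{y\in x+\varrho\mathbb Z}(1+|y|)^qh(y)\le C\,E(1+|X|)^q .\tag{14}$$

*The closure of $\mathcal N$.* The closure $\overline{\mathcal N}$ in $L_2(h\,dy)$ contains every $u\in L_2(h\,dy)$ that is a polynomial of degree less than $\mu$ on almost every coset $x+\varrho\mathbb Z$. Indeed, $u=\sum_{l<\mu}y^lp_l(y)$ with measurable $\varrho$-periodic $p_l$. Multiplying $u$ by $1_{\{\max_l|p_l|\le N\}}$ and letting $N\to\infty$ reduces the claim to bounded $p_l$. These are bounded a.e. limits of their Fejér means.

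*Concavity and smoothing.* As an infimum of linear functionals, $\sigma_f^2(t)$ is concave in $f$. Hence $\mathcal R_n$ is concave, and it is nonnegative where $S(f)\le L$. Since $\mathcal N$ is translation invariant, conditioning on an independent summand gives $\sigma_{f*\chi}\ge\sigma_f$ for every Schwartz density $\chi$.

*A dual bound.* Let $\mathcal D$ be the space of complex functions $\psi$ for which $\psi^{ft}$ belongs to $C_c^\infty(\mathbb R)$ and vanishes to order at least $\mu$ on $\lambda\mathbb Z$. Such $\psi$ satisfy $\int\psi u=0$ for all $u\in\mathcal N$. By the Cauchy–Schwarz inequality,
$$|\psi^{ft}(t)|^2\le\sigma_f^2(t)\int|\psi|^2/h,\qquad\psi\in\mathcal D,\tag{15}$$
whenever the last integral is finite.

*An interior density.* Let $\mathcal F$ be nondegenerate and put $\kappa=\max(p,q)+2$. There is a density $f^\circ$ with a finite $q$th moment that satisfies both constraints strictly and obeys $f^\circ(x)\ge C^{-1}(1+|x|)^{-\kappa}$. To obtain it, multiply a density satisfying the strict inequalities by a wide smooth cutoff and renormalize. Then mix it with a small multiple of the density proportional to $(1+x^2)^{-\kappa/2}$. The same type of lower bound holds for $f^\circ*g$, so $\bar v_{f^\circ}>0$ by (15).

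*The order of $\mathcal R_n$.* The set $B_0\cup(-B_0)$ contributes $O(1)$ to the integral in (12). By (8), the rest is $\asymp\bar v_fH^d$ for large $H$. Hence, for fixed $f$ with $S(f)\le L$,
$$\liminf_n\mathcal R_n(f)/\delta_n\ge C^{-1}(L-S(f))^{d/(2\beta+d)}\,\bar v_f^{\,2\beta/(2\beta+d)},\tag{16}$$
where $C$ does not depend on $f$. For $p\ge q$, applying (16) to $f^\circ$ and taking $H=H_n$ in (12) gives $\sup_{\mathcal F}\mathcal R_n\asymp\delta_n$.

For $0<\epsilon<1/4$ let $\mathcal H_\epsilon=[\epsilon H_n,H_n/\epsilon]$. The first term of $\mathcal R_n(f,H)$ decreases in $H$ and the second increases. So, for large $n$,
$$\inf_{H\in\mathcal H_\epsilon}\mathcal R_n(f,H)\le\mathcal R_n(f)+C(\epsilon^{2\beta}+\epsilon)\delta_n ,\tag{17}$$
uniformly over densities with $S(f)\le L$ and a bounded $q$th moment.

### Proof of Lemma 1

Let $\mathcal P$ be the weakly compact set of all laws $P$ of $X$ with $E|X|^q\le M'$. The definitions of $h$ and $v$, and the bound (14), extend to these laws. Since translation is continuous in $L_1$, the map $P\mapsto h$ is continuous into $L_1(\mathbb R)$. By the moment bound it is also continuous into $L_1((1+|y|)^{q-1/2}dy)$.

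Put $G=E[\overline{b(Y)}b(Y)^\top]$ and $\eta(s)=E[r_s(Y)\overline{b(Y)}]$. The reduction of the integrated second moment achieved by $c$ is
$$\Gamma(P,c)=\int_IE\big\{|r_s(Y)|^2-|r_s(Y)-c(s)^\top b(Y)|^2\big\}ds=\int_I\big\{2\operatorname{Re}c^*\eta-c^*Gc\big\}ds .$$
By (7), $G$ and $\eta$ are expectations of Hilbert space valued variables of norm at most $C\ell(1+|Y|)^{q-1/2}$. Truncating at $|Y|=n_0^{1/(4q)}$ shows that their pilot averages have expected error $O(\ell n_0^{-1/(8q)})$.

Let $\Gamma_\ell(P)=\sup_{c\in\mathcal C_\ell}\Gamma(P,c)$. Since $\hat c$ maximizes the empirical version of $\Gamma(P,\cdot)$,
$$\Gamma_\ell(P)-E\,\Gamma(P,\hat c)=O\big(\ell^3n_0^{-1/(8q)}\big)=o(1)$$
uniformly on $\mathcal P$. Each $\Gamma_\ell$ is continuous on $\mathcal P$. The projection of $r_s$ onto a fixed finite-dimensional subspace of $\mathcal N$ has coefficients in $L_2(I)$. Therefore $\Gamma_\ell(P)$ increases to $\Gamma_\infty(P)=\int_I\{E|r_s(Y)|^2-v(s)\}\,ds$. By Dini's theorem, it remains to prove that $\Gamma_\infty$ is continuous.

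Let $b_0(y)=(1,y,\dots,y^{\mu-1})^\top$. With sums taken over $y\in x+\varrho\mathbb Z$, put
$$G_x=\sum_yh(y)b_0(y)b_0(y)^\top,\qquad \eta_x(s)=\sum_yh(y)r_s(y)b_0(y).$$
We claim that $G_x$ is invertible for almost every $x$. If $G_x$ is singular, then $h$ is positive at no more than $\mu-1$ points of the coset. So, if the claim fails, there are integers $k_1,\dots,k_{\mu-1}$ such that
$$\sum_yh(y)\prod_{l=1}^{\mu-1}(y-x-k_l\varrho)=0$$
for all $x$ in a set of positive measure.

By (5), the periodic functions $M_l(x)=\sum_yy^lh(y)$, $l<\mu$, agree a.e. with trigonometric polynomials. The left side above is thus a polynomial in $x$ with trigonometric polynomials as coefficients, and its leading coefficient is $\pm M_0(x)$. Being analytic, it vanishes identically. Letting $x\to\infty$ along cosets gives $M_0\equiv0$. This contradicts $\int_0^\varrho M_0=1$ and proves the claim.

By the description of $\overline{\mathcal N}$, the projection of $r_s$ onto $\overline{\mathcal N}$ is the weighted least squares polynomial fit on each coset. Hence
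$$\Gamma_\infty(P)=\int_0^\varrho\int_I\eta_x(s)^*G_x^{-1}\eta_x(s)\,ds\,dx .$$
The inner integral is at most $\sum_yh(y)\int_I|r_s(y)|^2ds$, which is uniformly bounded by (7) and (14). Every weakly convergent sequence in $\mathcal P$ has a subsequence along which $G_x$ converges and $\eta_x$ converges in $L_2(I)$, for almost every $x$. Dominated convergence now gives the continuity of $\Gamma_\infty$. ∎

### Proof of Theorem 1

All squared losses are $O(n^2)$, so we may discard events whose probability is uniformly smaller than every power of $n^{-1}$. The final projection does not increase the loss for large $n$. Before projection, $\pi$ times the squared loss equals the squared Fourier error on $[0,\infty)$. The set $B_0$ contributes $O(1/n)$ to its mean.

*Step 1: a bound in one direction.* Let $u\in L_2(B_k)$, and let $\Psi(y)\in L_2(B_k)$ have the form $t_j+s\mapsto\Lambda_j(s)e^{it_jy}\rho_s(y)$. The function
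$$Q_u(y)=\int_I\Big|\sum_j\overline{u(t_j+s)}\Lambda_j(s)e^{it_jy}\Big|^2ds$$
is $\varrho$-periodic. By the Cauchy–Schwarz inequality, Parseval's identity and (4),
$$|\langle\Psi(y),u\rangle|^2\le Q_u(y)\int_I|\rho_s(y)|^2ds,\qquad\int_0^\varrho Q_u\le Ck^{4\nu}\|u\|^2 .\tag{18}$$

*Step 2: moments of $\Phi_k$.* In Steps 2–4 we assume (G1). Let $\mathcal G_n$ be the set of densities with $S(f)\le L$ and $E\min(|Y|,R)^q\le2\ell$. Take $f\in\mathcal G_n$ and condition on the pilot sample.

The function $\omega(y)=(1+\min(|y|,R))^q$ satisfies $\omega(x+y)\le\omega(x)(1+|y|)^q$. By independence,
$$E\omega(X)\,E(1+|\varepsilon|)^{-q}\le E\omega(Y)\le C\ell .$$
In particular, $P(|X|>R)+P(|Y|>R)\le C\ell^3/n$.

For the function (9) we have $\int_I|\rho_s(y)|^2ds\le C\ell^3(1+|y|)^q$. On the event $\Omega=\{\min(|X|,|Y|)\le R\}$ we have $(1+|Y|)^q\le\omega(X)(1+|\varepsilon|)^q$. Integrating first over $\varepsilon$ and using (14) and (18), we get the first of the bounds
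$$E\big[|\langle\phi_\cdot(Y),u\rangle|^21_\Omega\big]\le C\ell^4k^{4\nu}\|u\|^2,\qquad E\|\Phi_k(Y)\|^2\le C\ell^4k^{4\nu+1}.\tag{19}$$
The second follows from (4), since $B_k$ has $2k-1$ cells.

Let $\theta_k'=E\Phi_k(Y)$. Since $E[\phi_t(Y)\mid X]=e^{itX}$,
$$\theta_k'(t)-\theta_k(t)=E\big[\phi_t(Y)(1_{\{|Y|\le R\}}-1_{\{|X|\le R\}})\big]-E\big[e^{itX}1_{\{|X|>R\}}\big].$$
The difference of indicators vanishes outside a subset of $\Omega$ of probability at most $C\ell^3/n$. Testing against unit vectors $u$ and using (19) gives
$$\|\theta_k'-\theta_k\|^2\le C\ell^7k^{4\nu}/n+Ck\ell^6/n^2\le C\Delta_k^2/\ell .\tag{20}$$

*Step 3: an oracle inequality for $\hat f_1$.* Each statistic $U$ has mean $\|\theta_k'\|^2$. By (19) and $n_2\asymp n/\ell^2$,
$$\operatorname{var}U\le\frac{4E|\langle\Phi_k(Y),\theta_k'\rangle|^2}{n_2}+\frac{2E|\langle\Phi_k(Y),\Phi_k(Y')\rangle|^2}{n_2(n_2-1)}\le C\Big(\|\theta_k'\|^2\frac{\Delta_k^2}{\ell^2}+\frac{\Delta_k^4}{\ell^4}\Big).$$
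For $x\ge0$ and $y>0$ we have $|x-y|\le\min(|x^2-y^2|/y,\,|x^2-y^2|^{1/2})$. So Chebyshev's inequality gives $|\sqrt{U_+}-\|\theta_k'\||\le C\Delta_k/\ell$ with probability at least $3/4$. By Hoeffding's inequality, the median obeys the same bound with probability at least $1-e^{-\ell^2/4}$. In view of (20), we may therefore assume that
$$\|\theta_k\|-2\Delta_k\le\hat z_k\le\|\theta_k\|\qquad\text{for all }k\le n .$$

Let $k_n=\lceil(\ell H_n)^{1/2}\rceil$. Since $\|\hat\theta_k\|\le\hat z_k\le\|\theta_k\|$, the frequencies beyond $B_{k_n}$ contribute $O((\ell H_n)^{-2\beta})=o(\delta_n)$ to the squared error.

For $k\le k_n$ put $\zeta_k=\operatorname{Re}\langle Z_k-\theta_k,\theta_k\rangle/\|\theta_k\|$, with $\zeta_k=0$ if $\theta_k=0$. By (19) and (20), $E\zeta_k^2\le C\Delta_k^2$. The point of the segment $[0,Z_k]$ nearest to $\theta_k$ is $\min(1,z_k^2/\|Z_k\|^2)Z_k$, where $z_k=(\operatorname{Re}\langle Z_k,\theta_k\rangle)_+^{1/2}$. We have $|z_k-\|\theta_k\||\le|\zeta_k|$.

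The map $x\mapsto\min(\|Z_k\|,x^2/\|Z_k\|)$ is $2$-Lipschitz. Hence $\hat\theta_k$ lies within $4\Delta_k+2|\zeta_k|$ of that nearest point. For every $w_k\in[0,1]$ it follows that
$$\|\hat\theta_k-\theta_k\|\le\|w_k(Z_k-\theta_k')-(1-w_k)\theta_k\|+5\Delta_k+2|\zeta_k| .$$
Moreover, $\sum_{k\le k_n}\Delta_k^2\le C\ell^8(\ell H_n)^{d-1/4}/n=o(\delta_n)$. Now take expectations over the pilot sample too. Minkowski's inequality gives, uniformly over $f\in\mathcal G_n$ and nonrandom $w_k\in[0,1]$,
$$\big(\pi\,\mathrm{MISE}_n(\hat f_1,f)\big)^{1/2}\le\Big(\sum_{k\le k_n}\Big\{(1-w_k)^2\|\theta_k\|^2+\frac{w_k^2}{n_1}E\|\Phi_k(Y)\|^2\Big\}\Big)^{1/2}+o(\delta_n^{1/2}).\tag{21}$$
Taking $w_k=1_{\{k^2\le H_n\}}$ and using (19), we obtain
$$\sup_{f\in\mathcal G_n}\mathrm{MISE}_n(\hat f_1,f)=O(\ell^4\delta_n).\tag{22}$$

*Step 4: the risk of $\hat f_1$ on $\mathcal F$.* In the setting of (b), $\mathcal F\subset\mathcal G_n$ for large $n$. Fix $\epsilon$. All remainders in this step are uniform in $f\in\mathcal F$ and $H\in\mathcal H_\epsilon$.

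In (21) take $w_k=1$ for $k\le\ell$ and $w_k=\sup_{t\in B_k}w(t/H)$ for $k>\ell$. By (19), the first $\ell$ blocks contribute $o(\delta_n)$. On the other blocks, $t>\ell$ and $(1-w_k)^2\le(t/H)^{2\beta}$. Those with $w_k>0$ lie in $[0,2H]$ and have length $O(H^{1/2})$, so $w_k^2=w(t/H)^2+o(1)$ on them. Lemma 1, (4) and (8) now give
$$2\pi\,\mathrm{MISE}_n(\hat f_1,f)\le H^{-2\beta}\int_{|t|>\ell}|t|^{2\beta}|f^{ft}(t)|^2dt+\frac1n\int w(t/H)^2\frac{\sigma_f^2(t)}{|g^{ft}(t)|^2}dt+o(\delta_n).$$

Let $\chi$ be a Schwartz density with $\chi^{ft}$ supported in $[-1,1]$, and let $f_\ell$ be the convolution of $f$ with $\ell\chi(\ell\,\cdot)$. The first integral above is at most $L-S(f_\ell)$, and $\sigma_f\le\sigma_{f_\ell}$. By (17),
$$\mathrm{MISE}_n(\hat f_1,f)\le\mathcal R_n(f_\ell)+C(\epsilon^{2\beta}+\epsilon)\delta_n+o(\delta_n).$$
The $p$th moment of $f_\ell$ is at most $M+C/\ell$. So $(1-\ell^{-1/2})f_\ell+\ell^{-1/2}f^\circ\in\mathcal F$ for large $n$, and concavity gives $(1-\ell^{-1/2})\mathcal R_n(f_\ell)\le\sup_{\mathcal F}\mathcal R_n$. Since $\epsilon$ is arbitrary, $\hat f_1$ satisfies the bound in (b).

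*Step 5: the risk of $\hat f_2$ on $\mathcal M$.* This step does not use (G1). We need the following consequence of Talagrand's inequality in the form of Bousquet (2002). Let $\Psi$ be a random element of a separable Hilbert space with $\|\Psi\|^2\le W$ and $E|\langle\Psi,u\rangle|^2\le v\|u\|^2$ for all $u$. Then, with probability at least $1-e^{-x}$, the average of $n$ independent copies is within
$$2\sqrt{W/n}+\sqrt{2vx/n}+3\sqrt W\,x/n$$
of its mean.

Apply this to $\Psi(t)=e^{itY}1_{\{|s|\ge a\}}/g^{ft}(t)$ on $B_k$, for which $\|\Psi\|^2=W_a\asymp k^{4\nu+1}a^{1-2\mu}$. Since $h^{ft}(t_j)=0$ for $|j|\ge j_0$, the $\varrho$-periodization of $h$ is at most $2j_0/\varrho$ a.e. So (18) allows $v=CW_a/k$. Taking $x=\ell^2$, we may assume that $\|\check Z_a-\Pi_a\theta_k\|\le\xi_a$ for all $a$ and $k$.

Put $D_a=\max_{a'\le a}\|\Pi_{a'}\theta_k-\theta_k\|$. As $\xi_a$ is nonincreasing in $a$, we have $\mathrm{crit}(a)\le2D_a+2\xi_a$. Also $\|\check Z_{\hat a}-\check Z_a\|\le\mathrm{crit}(\hat a)+\mathrm{crit}(a)\le2\,\mathrm{crit}(a)$. Hence
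$$\|\check Z_{\hat a}-\theta_k\|\le5\min_a(D_a+\xi_a).$$
The choice $a=\infty$ bounds this by $C\|\theta_k\|$.

Since $\Pi_a$ reproduces polynomials of degree $m$, Taylor's formula gives $D_a^2\le Cka^{2m+3}$ when $2a<\tau$. For larger finite $a$ the same bound follows from $|f^{ft}|\le1$. If $k^{4\nu}\le n$, the choice $a\asymp(k^{4\nu}/n)^{1/(2m+2+2\mu)}$ therefore yields
$$\|\check Z_{\hat a}-\theta_k\|^2\le C(k+\ell^4)(k^{4\nu}/n)^\alpha .$$
Use this bound for $k^2\le J:=n^{\alpha/(2\beta+1+2\nu\alpha)}$, and $C\|\theta_k\|^2$ otherwise. The total squared error is
$$O\big(J^{1+2\nu\alpha}n^{-\alpha}+J^{-2\beta}\big)=O(J^{-2\beta}),$$
which is the rate (2).

*Step 6: the choice in (11).* If (G1) fails, Step 5 completes the proof. Otherwise, note that $\ell^2\hat M$ is a sum of independent variables with values in $[0,1]$. By Chernoff's bounds, $P(\hat M>\ell)\le e^{-\ell^3/6}$ if $E\hat M\le\ell/2$, and $P(\hat M\le\ell)\le e^{-\ell^3/6}$ if $E\hat M>2\ell$.

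The first bound and Step 4 prove (b). The second bound and Step 5 prove (a) on $\mathcal M\setminus\mathcal G_n$. On $\mathcal M\cap\mathcal G_n$, the risk of $\hat f$ is at most the sum of the risks of $\hat f_1$ and $\hat f_2$. Since $\alpha<1$, the bound (22) is of smaller order than (2). ∎

### Proof of Theorem 2

The main task is to show that, for every fixed $f\in\mathcal F$ with a finite $q$th moment,
$$\mathcal R_n^*\ge\mathcal R_n(f)-o(\delta_n).\tag{23}$$
By concavity, it suffices to prove this for $f_0=(1-\gamma)f+\gamma f^\circ$ with arbitrary $\gamma\in(0,1)$. This density satisfies both constraints strictly. Both $f_0$ and $h_0=f_0*g$ are bounded below by a multiple of $(1+|x|)^{-\kappa}$. Write $\sigma=\sigma_{f_0}$, and give $\mathcal D$ the norm $(\int|\psi|^2/h_0)^{1/2}$.

*Step 1: the bound (15) is sharp.* Fix $t$. By Riesz's theorem there is $z\in L_2(h_0\,dy)$ with $\psi^{ft}(t)=\int\psi z$ for all $\psi\in\mathcal D$, and whose norm equals the norm of this functional. The function $u(y)=e^{ity}-z(y)$ is a tempered distribution and annihilates $\mathcal D$.

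Functions with Fourier transform in $C_c^\infty$ are dense in the Schwartz space, and their $\mu$th differences with step $\varrho$ belong to $\mathcal D$. So the $\mu$th difference of $u$ vanishes a.e. Thus $u$ is a polynomial of degree less than $\mu$ on almost every coset, and $u\in\overline{\mathcal N}$. Together with (15), this shows that the functional $\psi\mapsto\psi^{ft}(t)$ has norm exactly $\sigma(t)$.

*Step 2: a finite system of perturbations.* Fix $\epsilon\in(0,1/4)$. We show that there are an integer $N$ and finitely many orthonormal $\psi_k\in\mathcal D$, with Fourier transforms supported in $[0,N\lambda]$, such that $K=\sum_k|\psi_k^{ft}|^2$ satisfies
$$K\le\sigma^2,\qquad\int_0^{N\lambda}\frac{\sigma^2(t)-K(t)}{|\sin(\pi t/\lambda)|^{2\mu}}\,dt\le\epsilon N .\tag{24}$$

For an interval $B$, let $K_B(t)$ be the squared norm of $\psi\mapsto\psi^{ft}(t)$ on the subspace of $\mathcal D$ with spectrum in $B$. By Step 1, $K_{[-J\lambda,(J+1)\lambda]}$ increases to $\sigma^2$ as the integer $J$ grows. The function $\sigma^2(t)|\sin(\pi t/\lambda)|^{-2\mu}$ is integrable over $[0,\lambda]$. So for some $J$ the weighted deficit of $K_{[-J\lambda,(J+1)\lambda]}$ over $[0,\lambda]$ is at most $\epsilon/3$.

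Multiplication by $e^{-i\lambda y}$ is an isometry of $\mathcal D$ that shifts the spectrum by $\lambda$. Hence $K_{[0,N\lambda]}$ has deficit at most $\epsilon/3$ on all but $2J$ of the $N$ periods. For large $N$ its total deficit is at most $2\epsilon N/3$. Finally, $K_{[0,N\lambda]}=\sum_{k\ge1}|\psi_k^{ft}|^2$ for an orthonormal basis obtained by the Gram–Schmidt process inside the corresponding subspace. Truncating this sum gives (24).

*Step 3: the prior.* Choose $H$ such that
$$\frac1n\int|t|^\beta(H^\beta-|t|^\beta)_+\frac{\sigma^2(t)}{|g^{ft}(t)|^2}\,dt=(1-\epsilon)(L-S(f_0)).\tag{25}$$
By (8), $H\asymp H_n$, with constants independent of $\epsilon$. Put $x_j=jN\lambda$. For the indices $j$ with $\epsilon H\le x_j\le(1-\epsilon)H$, put $\tau_j^2=n^{-1}((H/x_j)^\beta-1)$.

Take an even, smooth, compactly supported density with variance $1$ and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do. Let the real and imaginary parts of all $\vartheta_{jk}/\tau_j$ be independent with this density, and set
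$$h_\vartheta(y)=h_0(y)+\sqrt2\operatorname{Re}\sum_{j,k}\vartheta_{jk}e^{-ix_jy}\psi_k(y).$$
We have $|h_\vartheta/h_0-1|=O(Hn^{-1/2})=o(1)$ uniformly, because $2\beta+d>2$. The perturbation integrates to zero, so every $h_\vartheta$ is a density.

For $l\ge j_0$, Taylor's formula gives
$$\frac{g^{ft}(t_l+s)}{s^\mu}=\frac1{(\mu-1)!}\int_0^1(1-x)^{\mu-1}[g^{ft}]^{(\mu)}(t_l+xs)\,dx .\tag{26}$$
On $I$, this function has modulus $\asymp l^{-\nu}$ by (4), and each of its derivatives is $O(l^{-\nu})$ by (G2). So $\psi_k^{ft}(t-x_j)/g^{ft}(t)$ is smooth and supported in $[x_j,x_{j+1}]$, and it and each of its derivatives are $O(H^\nu)$. Let $\varphi_{jk}$ be its inverse Fourier transform, and put
$$f_\vartheta=f_0+\sqrt2\operatorname{Re}\sum_{j,k}\vartheta_{jk}\varphi_{jk}.$$
Then $f_\vartheta*g=h_\vartheta$. For every $r$, integration by parts gives
$$|\vartheta_{jk}|\big(|\varphi_{jk}(x)|+H^{-1}|\varphi_{jk}'(x)|\big)\le C_rH^{-\beta-1/2}(1+|x|)^{-r}.$$

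*Step 4: $f_\vartheta\in\mathcal F$ with probability tending to one.* Let $F(x)=(1+|x|)^\kappa(f_\vartheta-f_0)(x)$. This is a sum of $O(H)$ independent centred terms. It has Lipschitz constant $O(H^{3/2})$, and it is $O(H^{-1/2})$ for $|x|>H$. By Hoeffding's inequality,
$$P\big(|F(x)|>H^{-\beta/2}\big)\le2\exp(-H^\beta/C)\qquad\text{for each }x .$$
A grid of mesh $H^{-2}$ on $[-H,H]$ shows that $\sup|F|\to0$ in probability. Since $\int f_\vartheta=1$ and $\kappa>p+1$, with probability tending to one $f_\vartheta$ is a density that satisfies the moment constraint.

Different indices $j$ correspond to disjoint frequency bands. Hence $S(f_\vartheta-f_0)$ is a sum of $O(H)$ independent terms of size $O(1/H)$, and its variance tends to zero. By (24) and (25), its mean is
$$2\sum_j\tau_j^2\int_{x_j}^{x_{j+1}}(1+t^{2\beta})\frac{K(t-x_j)}{|g^{ft}(t)|^2}\,dt\le(1-\epsilon+o(1))(L-S(f_0)).$$
The cross term with $f_0$ in $S(f_\vartheta)$ tends to zero by the Cauchy–Schwarz inequality, since the perturbation has its spectrum in $\{|t|\ge\epsilon H\}$. Thus $P(f_\vartheta\in\mathcal F)\to1$.

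All $f_\vartheta$ lie in an $L_2$-ball of radius $O(\delta_n^{1/2})$ about $f_0$. Projecting an estimator onto this ball does not increase its loss at any $f_\vartheta$, and makes the squared loss $O(\delta_n)$. So $\mathcal R_n^*$ is at least the Bayes risk for estimating $f_\vartheta$ from a sample of size $n$ from $h_\vartheta$, minus $o(\delta_n)$.

*Step 5: the Bayes risk.* As in the proof of Pinsker's bound by Belitser & Levit (1995), we use the van Trees inequality (Gill & Levit, 1995). Regard $\vartheta$ as a real vector. Let $\mathcal I(\vartheta)$ be the Fisher information matrix of one observation and $\mathcal I_0$ that of the prior. The inequality states that every estimator of $a^\top\vartheta$, $a\neq0$, has Bayes mean squared error at least
$$|a|^4\big/a^\top\big(nE\,\mathcal I(\vartheta)+\mathcal I_0\big)a .$$

Suppose that $a$ involves only one index $j$. Identify it with a complex vector $(a_k)$, and put $\Psi(y)=e^{-ix_jy}\sum_ka_k\psi_k(y)$. By orthonormality and the Riemann–Lebesgue lemma, uniformly in $j$ and $\vartheta$,
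$$a^\top\mathcal I(\vartheta)a=\int\frac{2(\operatorname{Re}\Psi)^2}{h_\vartheta}=(1+o(1))\int\frac{|\Psi|^2+\operatorname{Re}(\Psi^2)}{h_0}=(1+o(1))|a|^2 .$$
Also $a^\top\mathcal I_0a\le(1+\epsilon)\tau_j^{-2}|a|^2$, and $n+\tau_j^{-2}=n/w(x_j/H)$.

For $t\in[x_j,x_{j+1}]\setminus\lambda\mathbb Z$, the real and imaginary parts of $f_\vartheta^{ft}(t)-f_0^{ft}(t)$ are functionals of this kind. Each has $|a|^2=K(t-x_j)/(2|g^{ft}(t)|^2)$. The same applies at $-t$. By Parseval's identity, the Bayes risk is at least
$$\frac{1-o(1)}{(1+\epsilon)\pi n}\sum_jw(x_j/H)\int_{x_j}^{x_{j+1}}\frac{K(t-x_j)}{|g^{ft}(t)|^2}dt\ \ge\ \frac1{2\pi n}\int w(t/H)\frac{\sigma^2(t)}{|g^{ft}(t)|^2}dt-C\epsilon\delta_n-o(\delta_n).$$
Here $C$ does not depend on $\epsilon$. We used (24) to replace $K$ by $\sigma^2$, and (8) to restore the omitted frequencies.

Since $w=w(1-w)+w^2$, equation (25) shows that the main term on the right is at least $(1-\epsilon)\mathcal R_n(f_0,H)$. Letting $\epsilon\to0$ proves (23).

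*Step 6: proof of (a).* We must make (23) uniform in $f$. Uniformly in $f\in\mathcal F$ and $H\in\mathcal H_\epsilon$, the second term in the braces of (12) equals
$$2\delta_n\int_I\Xi_{n,H}(s)v_f(s)\,ds+o(\delta_n),\qquad \Xi_{n,H}(s)=H_n^{-d}\sum_{j\ge j_0}w(t_j/H)^2|\Lambda_j(s)|^2 .$$
For fixed $\epsilon$, the functions $\Xi_{n,H}$ are uniformly bounded and uniformly Lipschitz, by (4) and (26). The measures $v_f(s)\,ds$, $f\in\mathcal F$, have bounded mass on a bounded interval. They therefore form a totally bounded set in the bounded Lipschitz metric. Also $S(f)\in[0,L]$.

With (17), it follows that there is a finite set $\mathcal F_\epsilon\subset\mathcal F$, independent of $n$, such that for large $n$
$$\sup_{\mathcal F}\mathcal R_n\le\max_{\mathcal F_\epsilon}\mathcal R_n+C(\epsilon^{2\beta}+\epsilon)\delta_n .$$
Applying (23) on $\mathcal F_\epsilon$ and letting $\epsilon\to0$ gives the lower bound in (a). The upper bound is Theorem 1(b).

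*Step 7: proof of (b).* For $u\ge1$ let $f_u(x)=u^{-1}f^\circ(x/u)$. Then $S(f_u)\le S(f^\circ)$ and $(f_u*g)(y)\ge C^{-1}u^{-1}(1+|y|/u)^{-\kappa}$. Take $\psi\neq0$ with $\psi^{ft}\in C_c^\infty(0,\lambda/2)$, and apply (15) to $u^{-1}\psi(\cdot/u)$. This gives $\sigma_{f_u}^2(s)\ge C^{-1}|\psi^{ft}(us)|^2$, and hence $\bar v_{f_u}\ge C^{-1}u^q$.

For a small fixed $\gamma>0$, the density $f=(1-\gamma u^{-p})f^\circ+\gamma u^{-p}f_u$ belongs to $\mathcal F$ for all $u\ge1$. It has a finite $q$th moment and satisfies $S(f)\le S(f^\circ)<L$. By concavity, $\bar v_f\ge C^{-1}\gamma u^{q-p}$. Apply (23) and (16), and let $u\to\infty$. ∎

### Proof of Theorem 3

By assumption, $|\Lambda_j(s)|^2t_j^{-2\nu}\to A^{-2}|s|^{2\mu}|2\sin(\pi s/\lambda)|^{-2\mu}$ uniformly in $s$. Also
$$\int_0^1(1-x^\beta)^2x^{d-1}dx=\frac{2\beta^2}{d(\beta+d)(2\beta+d)} .$$
Summing over the cells, we get, uniformly in $f\in\mathcal F$ and $H\in\mathcal H_\epsilon$,
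$$2\pi\,\mathcal R_n(f,H)=\frac{L-S(f)}{H^{2\beta}}+\frac{4\beta^2V(f)}{d(\beta+d)(2\beta+d)}\,\frac{H^d}n+o(\delta_n).$$
The bound (17) also holds for the sum of the two explicit terms, by the same argument. Its infimum over $H>0$ is $2\pi\delta_n$ times the expression maximized in (13), including the factor $1/(2\pi d)$. Letting $\epsilon\to0$ and applying Theorem 2(a) proves (13).

For uniform errors, $\mu=\nu=1$ and $A=1/\varrho$. The space $\overline{\mathcal N}$ consists of the square integrable functions of $U=Y\bmod\varrho$. The variable $U$ is uniform and independent of $X$, and $Y=y(X,U)$ is the point of $U+\varrho\mathbb Z$ nearest to $X$. Take $X'$ independent of $(X,U)$ and put $Y'=y(X',U)$. Then
$$\sigma_f^2(s)=E\operatorname{var}(e^{isY}\mid U)=\tfrac12E\big|e^{isY}-e^{isY'}\big|^2 .$$
For $k\in\mathbb Z$, the mean of $|1-e^{isk\varrho}|^2/|1-e^{is\varrho}|^2$ over $I$ equals $|k|$. Hence $V(f)=\frac\varrho2E|Y-Y'|$. Finally, $y(x,U)$ is nondecreasing in $x$ and has mean $x$, so $E|Y-Y'|=E|X-X'|$. ∎
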